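\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bB}{{\bs B}}
\newcommand{\bC}{{\bs C}}
\newcommand{\bE}{{\bs E}}
\newcommand{\bG}{{\bs G}}
\newcommand{\bH}{{\bs H}}
\newcommand{\bI}{{\bs I}}
\newcommand{\bM}{{\bs M}}
\newcommand{\bN}{{\bs N}}
\newcommand{\bO}{{\bs O}}
\newcommand{\bQ}{{\bs Q}}
\newcommand{\bR}{{\bs R}}
\newcommand{\bV}{{\bs V}}
\newcommand{\bW}{{\bs W}}
\newcommand{\bX}{{\bs X}}
\newcommand{\bY}{{\bs Y}}
\newcommand{\bZ}{{\bs Z}}
\newcommand{\bGam}{{\bs\Gamma}}
\newcommand{\bDel}{{\bs\Delta}}
\newcommand{\bSig}{{\bs\Sigma}}
\newcommand{\Proj}{{\bs{\mathcal P}}}
\newcommand{\EE}{\mathbb E}
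\newcommand{\EP}{\mathbb P}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\IF}{\mathrm{IF}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Predictive Information Criterion for Sparse Reduced Rank Regression: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictive information criterion selects among row-sparse, low-rank coefficient matrices by penalizing the sum of a degrees-of-freedom term and an inflation term. She and Tran showed that it satisfies an oracle inequality for any design, any sub-Gaussian noise and any list of nonzero, data-dependent candidates. We prove this theorem from Jensen's inequality, the scaling of volume and two geometric series. No covering numbers, chaining or concentration theorems are used. The argument gives explicit constants and an exponential deviation bound, and it covers the four scale-free forms of the criterion. We also derive their identity for the $K$-fold cross-validation error, for every $K$, from two orthogonal decompositions.
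\end{abstract}

\section{Background}

A regression with many predictors and many responses is often fitted by restricting both the rank and the number of nonzero rows of the coefficient matrix, and the two restrictions have to be chosen from the data. Consider the model $\bY=\bX\bB^*+\bE$, with responses $\bY\in\mathbb R^{n\times m}$ and a design $\bX\in\mathbb R^{n\times p}$ of rank $q$. To a matrix $\bB\ne\bs0$ of rank $r$ with $J$ nonzero rows, the \emph{predictive information criterion} (PIC) assigns the complexity
\begin{align}
P_o(\bB)=\DF+\IF,\qquad \DF=(q\wedge J+m-r)r,\quad \IF=J\log(ep/J). \label{pen}
\end{align}
The central result of \citet{ST}, their Theorem 2, says that least squares with this penalty predicts as well as the best candidate, up to a constant factor and the complexity of that candidate. Together with a scale-free version (their Theorem 3) and an identity for the cross-validation error (their Theorem 4), it is the basis of their calibrated cross-validation.

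\citet{BSW} had proved an oracle inequality of this kind with a larger penalty, in which the inflation is multiplied by the rank. The additive form \eqref{pen} is due to \citet{She17}, whose proof is the one followed in \citet{ST}. That proof splits the difference of two fits into three orthogonal pieces and controls them by two maximal inequalities \citep[Lemmas 4 and 5]{She17}, which rest on metric entropy bounds and chaining. Nets of low-rank matrices \citep{CP} offer another route to such inequalities. For independent Gaussian errors and constrained least squares fits, an additive bound can be found in \citet[Chapter 8]{Giraud}. It relies on Gaussian concentration, which is not available when only the linear forms of the noise are assumed to be sub-Gaussian.

This paper makes three contributions. First, we prove the PIC oracle inequality at full strength without the three-piece splitting and without either maximal inequality. The whole proof is in Appendices \ref{app:noise} and \ref{app:pic}. Second, we obtain the four scale-free forms from the same bound in one calculation. Third, we give a short proof of the cross-validation identity for all $K$; the original is a block-matrix computation written out for $K=2$.

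Two of our tools are borrowed. Fixing a reference point in each model and then summing over models with weights is standard in model selection \citep{BM,Massart}. Bounding a multilinear form by its local averages is the PAC-Bayesian method; see \citet{CG} and \citet{AdenAli}. The closest precedent is \citet[Section 2.1]{Zhi}, who averages a bilinear form over shifted Euclidean balls lying inside larger ones. We pair a Frobenius ball with a spectral-norm ball and apply the averaging directly to the function that defines the sub-Gaussian scale, so that no variational formula is needed.

We use the following notation. The rank of a matrix is $r(\cdot)$ and its column space is $cs(\cdot)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The set of $n\times a$ matrices with orthonormal columns is $\mathbb O^{n\times a}$, and $\bX[,\mathcal J]$ consists of the columns of $\bX$ indexed by $\mathcal J$. For $\bW$ of full column rank, $\bW^+=(\bW^T\bW)^{-1}\bW^T$. We set $P_o(\bs0)=0$ and assume $q\ge1$, since all fits coincide when $\bX=\bs0$. Theorems \ref{th:pic}--\ref{th:cv} and Corollary \ref{cor} carry the same numbers as their counterparts in \citet{ST}.

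\section{A Uniform Bound for the Noise}

In this section and the next, $\bX$ is nonrandom and $\bY=\bM^*+\bE$ for a fixed $\bM^*\in\mathbb R^{n\times m}$. The regression model is the case $\bM^*=\bX\bB^*$. The noise is sub-Gaussian with scale bounded by $\sigma>0$ in the sense of \citet{ST}, that is,
\begin{align}
\EE\exp(\langle\bE,\bDel\rangle^2/\sigma^2)\le2\quad\text{for every fixed }\bDel\text{ with }\|\bDel\|_F\le1. \label{subg}
\end{align}
Its entries may be dependent.

The usual analysis compares the selected matrix $\hat\bB$ with a candidate $\bB$ through $\langle\bE,\bX(\hat\bB-\bB)\rangle$. The difference $\hat\bB-\bB$ can have $J+\hat J$ nonzero rows and rank $r+\hat r$. Its complexity therefore involves the cross terms $J\hat r$ and $\hat Jr$, which the two penalties do not control. This is why the earlier proof splits the difference into pieces. We avoid the cross terms by comparing each fit with $\bM^*$ separately. Define
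\begin{align}
z(\bM)=\frac{\langle\bE,\bM-\bM^*\rangle}{10\sigma\|\bM-\bM^*\|_F},\qquad
T=\sup_{\bB\ne\bs0}\,\{z^2(\bX\bB)-4P_o(\bB)\}, \label{defT}
\end{align}
with $z(\bM^*)=0$. As a function of $\bE$, $T$ is finite and convex, hence measurable, and it is bounded below.

\begin{theorem}\label{th:noise}
Under \eqref{subg}, $\EE e^T\le1$ for every $\bX$ and $\bM^*$. Consequently, $\EE T\le0$ and $\EP(T>x)\le e^{-x}$ for all $x\ge0$.
\end{theorem}

Nothing is assumed about the rank or the sparsity of $\bM^*$. Within a given model, the target costs only one extra dimension, namely the direction from $\bM^*$ to the nearest point of that model. The proof also shows why the penalty is additive. Each model contributes a volume ratio of order at most $16^{\DF}$, there are at most $e^{\IF}$ supports of a given size, and the penalty has to offset the logarithm of the product.

\section{Oracle Inequalities for the Complexity Penalty}

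Write $L(\bB)=\|\bX\bB-\bM^*\|_F^2$ for the prediction loss. Since $T$ controls all nonzero matrices at once, the candidates may depend on the data in any way.

\begin{theorem}\label{th:pic}
Assume \eqref{subg}. Let $A>200$ and $\epsilon=200/A$. Given nonzero, possibly random matrices $\bB_1,\bB_2,\ldots$, let $\hat\bB$ be one of them that minimizes
$$\tfrac12\|\bY-\bX\bB_l\|_F^2+A\sigma^2P_o(\bB_l).$$
Then, for every realization of the data,
\begin{align}
(1-\epsilon)L(\hat\bB)\le\inf_l\{(1+\epsilon)L(\bB_l)+4A\sigma^2P_o(\bB_l)\}+A\sigma^2T. \label{pathwise}
\end{align}
In particular, if $\bM^*=\bX\bB^*$ and $A\ge400$,
\begin{align}
\EE\|\bX\hat\bB-\bX\bB^*\|_F^2\le\inf_l\,\EE\big[3\|\bX\bB_l-\bX\bB^*\|_F^2+8A\sigma^2P_o(\bB_l)\big]. \label{oracle}
\end{align}
\end{theorem}

Inequality \eqref{oracle} is Theorem 2 of \citet{ST} with explicit constants. Inequality \eqref{pathwise} says somewhat more. The infimum may be taken inside the expectation, the linear model may be misspecified, and the noise need not be centered. Moreover, with probability at least $1-e^{-x}$ the bound holds with $x$ in place of $T$.

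When $\sigma$ is unknown, the penalty can be made multiplicative. Put $\delta(\bB)=AP_o(\bB)/(mn)$ and consider
\begin{align}
\|\bY-\bX\bB\|_F^2\;g(\delta(\bB)),\qquad g(\delta)=\frac1{1-\delta},\ \ \frac1{(1-\delta)^2},\ \ e^\delta\ \text{ or }\ 1+\delta. \label{sf}
\end{align}
These are the fractional, GCV, logarithmic and plug-in forms of PIC, the third one after exponentiation.

\begin{theorem}\label{th:sf}
Let $\bY=\bX\bB^*+\bE$, where the entries of $\bE$ are independent $\mathcal N(0,\sigma^2)$ variables. Suppose that $A_0>A\ge16000$ and $P_o(\bB^*)<mn/A_0$. With probability at least $1-p^{-1}-2e^{-mn/11}$, every minimizer $\hat\bB$ of any of the criteria \eqref{sf} over $\{\bB:\delta(\bB)<1\}$ satisfies
$$\|\bX\hat\bB-\bX\bB^*\|_F^2\le\frac{10A}{(1-A/A_0)^2}\,\sigma^2P_o(\bB^*).$$
\end{theorem}

The constants in both theorems were chosen to keep the arithmetic short. They are not recommendations for data analysis, for which \citet{ST} give values found by simulation.

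\section{The Cross-validation Identity}

We now take the design to be random. Let $\bY=\bX\bB^*+\bE$, where the rows of $\bX$ are i.i.d.\ and centered with positive definite covariance $\bSig$. The noise is centered, independent of $\bX$, and satisfies $\EE[\bE\bE^T]=m\sigma^2\bI$. The $n=dK$ rows are divided into $K\ge2$ folds of size $d$. A superscript $k$ selects the rows in fold $k$, and $-k$ selects the others.

A candidate model is given by a fixed structural pattern $\bO\in\mathbb O^{p\times\bar r}$, written $\bs S\bs U$ in \citet{ST}, and is fitted by regressing $\bY$ on $\bW=\bX\bO$. As in that paper, each $\bW^{-k}$ is assumed to have full column rank almost surely. The training and cross-validation errors are
$$\mbox{Trn-Err}=\|\bY-\bW\bW^+\bY\|_F^2,\qquad
\mbox{CV-Err}=\sum_{k=1}^K\|\bY^k-\bW^k(\bW^{-k})^+\bY^{-k}\|_F^2.$$

Let $\bO^*$ be the pattern of $\bB^*$; we use only that $cs(\bB^*)\subset cs(\bO^*)$. Let $\Proj^\circ$ be the orthogonal projection onto the orthogonal complement of $cs(\bO)\cap cs(\bO^*)$ in $cs(\bO^*)$. The omitted signal and its regression coefficients are
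$$\bR=\bX\Proj^\circ\bB^*,\qquad \bar\bC=\bW^+\bR,\qquad \bC_k=(\bW^{-k})^+\bR^{-k}.$$
The identity involves the common mean $\bC_0=\EE\bC_k$, which is thus taken to exist. Finally, let $\bG=\bO^T\bSig\bO$, and let $\bZ_{n-d}$ consist of any $n-d$ rows of $\bZ=\bW\bG^{-1/2}$.

\begin{theorem}\label{th:cv}
For every pattern $\bO$ and every $K\ge2$,
$$\EE[\mbox{\rm CV-Err}]=\EE[\mbox{\rm Trn-Err}]+D+U,$$
where
\begin{align*}
D&=m\sigma^2\big(\bar r+n\,\EE\Tr\{(\bZ_{n-d}^T\bZ_{n-d})^{-1}\}\big),\\
U&=\EE\|\bW(\bar\bC-\bC_0)\|_F^2+n\,\EE\|\bG^{1/2}(\bC_1-\bC_0)\|_F^2.
\end{align*}
\end{theorem}

In \citet{ST}, the centering of the design and the noise is implicit, and the whitening matrix is printed as $\bO^T\bSig^{-1/2}\bO$. Their text and proof take the rows of $\bZ$ to be isotropic, so we have written $(\bO^T\bSig\bO)^{-1/2}$, which has that effect. The term $D$ comes from the noise and $U$ from the omitted signal. \citet{RT} study a related separation into excess variance and excess bias.

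\begin{corollary}\label{cor}
If the rows of $\bX$ are also Gaussian and $n-d>\bar r+1$, then
$$D=\frac{(2-(\bar r+1)/n)K-1}{(1-(\bar r+1)/n)K-1}\,m\bar r\sigma^2.$$
\end{corollary}

Ordinary variable selection is the case $m=1$ and $\bO=\bI[,\mathcal J]$, where $\bR$ is the contribution of the relevant predictors outside $\mathcal J$.

\section{Discussion}

The earlier proof of the PIC oracle inequality has two laborious steps: separating the complexities of two candidates, and bounding a supremum over low-rank matrices. Centering at the target removes the first. The second reduces to Jensen's inequality, because a matrix product is linear in each factor and so equals its own average over a product of balls centered at the factors. The cross-validation identity is also simplified by a choice of center, namely the mean $\bC_0$ that all training folds share.

We have not revisited the minimax lower bound or the support recovery result of \citet[Theorems 1 and 5]{ST}. Neither is used here.

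\appendix

\section{Proof of Theorem \ref{th:noise}}\label{app:noise}

We begin with a single model.

\begin{lemma}\label{lem}
Let $a,s\ge1$ be integers, $\bQ\in\mathbb O^{n\times a}$, and $\mathcal M=\{\bQ\bC:\bC\in\mathbb R^{a\times m},\ r(\bC)\le s\}$. Under \eqref{subg},
$$\EE\sup_{\bM\in\mathcal M}\exp\{z^2(\bM)\}\le4^{(a+m)s+1}.$$
\end{lemma}

\begin{proof}
The set $\mathcal M$ is closed, so it has a point $\bM_0$ nearest to $\bM^*$. Write $\bM_0-\bM^*=\|\bM_0-\bM^*\|_F\,\bN$ with $\|\bN\|_F=1$. Both $\bM_0$ and $\bN$ are nonrandom. For $\theta=(\bGam,\bV,t)\in\mathbb R^{a\times2s}\times\mathbb R^{m\times2s}\times\mathbb R$, define
$$\Phi(\theta)=2\bQ\bGam\bV^T+t\bN,\qquad f(\theta)=\exp\{\langle\bE,\Phi(\theta)\rangle^2/(10\sigma)^2\},$$
and let $\Theta=\{\theta:\|\bGam\|_F\le1,\ \|\bV\|_2\le1,\ |t|\le1\}$. This is a symmetric convex body of dimension $\nu=2(a+m)s+1$.

Take $\bM\in\mathcal M$ with $\rho=\|\bM-\bM^*\|_F>0$. Then $\|\bM_0-\bM^*\|_F\le\rho$, so $\bM-\bM_0=2\rho\,\bQ\bC$ with $\|\bC\|_F\le1$ and $r(\bC)\le2s$. The singular value decomposition, padded with zero columns if necessary, gives $\bC=\bGam\bV^T$ with $\|\bGam\|_F\le1$ and $\|\bV\|_2\le1$. With $t=\|\bM_0-\bM^*\|_F/\rho$ we get $(\bM-\bM^*)/\rho=\Phi(\theta)$. Hence $\exp\{z^2(\bM)\}=f(\theta)$ for some $\theta\in\Theta$. If $\rho=0$, the same holds with $\theta=0$.

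Now fix $\bE$ and $\theta=(\bGam,\bV,t)\in\Theta$. A uniformly distributed point of $\theta+\Theta$ has three independent components with means $\bGam$, $\bV$ and $t$. The average of $\Phi$ over $\theta+\Theta$ is therefore $\Phi(\theta)$. By the convexity of $u\mapsto e^{u^2}$ and the inclusion $\theta+\Theta\subset2\Theta$,
$$f(\theta)\le\frac1{\vol(\Theta)}\int_{\theta+\Theta}f\le\frac1{\vol(\Theta)}\int_{2\Theta}f.$$
The right-hand side does not depend on $\theta$. On $2\Theta$ we have $\|\Phi\|_F\le2\cdot2\cdot2+2=10$, so \eqref{subg} gives $\EE f\le2$ at each point of $2\Theta$. Taking the expectation under the integral,
\[
\EE\sup_{\theta\in\Theta}f(\theta)\le2\vol(2\Theta)/\vol(\Theta)=2^{\nu+1}=4^{(a+m)s+1}.\qedhere
\]
\end{proof}

It remains to sum over the models. Fix a support $\mathcal J$ of size $J\ge1$ and a rank $1\le r\le J\wedge m$. Put $a=q\wedge J$ and $s=a\wedge r$. Since $r(\bX[,\mathcal J])\le a\le n$, there is a $\bQ\in\mathbb O^{n\times a}$ with $cs(\bX[,\mathcal J])\subset cs(\bQ)$. For every $\bB$ with row support $\mathcal J$ and rank $r$, the fit $\bX\bB$ lies in the corresponding set $\mathcal M$.

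From $\DF=ar+(m-r)r$ we get both $\DF\ge as$ and $\DF\ge sr+(m-r)s=ms$. The bound in Lemma \ref{lem} is thus at most $4\cdot16^{\DF}\le4e^{3\DF}$. Using $\binom pJ\le e^{\IF}$, $\DF\ge r$ and $\IF\ge J$, we obtain
\begin{align*}
\EE e^T&\le\sum_{J=1}^p\sum_{r=1}^{J\wedge m}\binom pJ\,4e^{3\DF}\,e^{-4(\DF+\IF)}\\
&\le4\sum_{J\ge1}e^{-3J}\sum_{r\ge1}e^{-r}=\frac4{(e^3-1)(e-1)}<1.
\end{align*}
The other two claims follow from the inequalities of Jensen and Markov. \qed

\section{Proof of Theorem \ref{th:pic}}\label{app:pic}

For $\bB\ne\bs0$, the inequality $2uv\le\epsilon u^2+v^2/\epsilon$ and \eqref{defT} give
\begin{align*}
2|\langle\bE,\bX\bB-\bM^*\rangle|&\le\epsilon L(\bB)+\tfrac12A\sigma^2z^2(\bX\bB)\\
&\le\epsilon L(\bB)+2A\sigma^2P_o(\bB)+\tfrac12A\sigma^2T.
\end{align*}
Twice the criterion, minus $\|\bE\|_F^2$, equals
$$\Psi(\bB)=L(\bB)-2\langle\bE,\bX\bB-\bM^*\rangle+2A\sigma^2P_o(\bB).$$
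Hence, for every $l$,
$$(1-\epsilon)L(\hat\bB)-\tfrac12A\sigma^2T\le\Psi(\hat\bB)\le\Psi(\bB_l)\le(1+\epsilon)L(\bB_l)+4A\sigma^2P_o(\bB_l)+\tfrac12A\sigma^2T,$$
which proves \eqref{pathwise}. For \eqref{oracle}, take expectations and use $\EE T\le0$ and $\epsilon\le1/2$. \qed

\section{Proof of Theorem \ref{th:sf}}

Write $P^*,\delta^*$ and $\hat P,\hat\delta$ for the values of $P_o,\delta$ at $\bB^*$ and $\hat\bB$. A standard normal variable $\xi$ has $\EE e^{\xi^2/4}=\sqrt2$, so \eqref{subg} holds with $2\sigma$ in place of $\sigma$. Define $T$ with this scale and $\bM^*=\bX\bB^*$. We work on the event
$$T\le\log p,\qquad \tfrac12\le\|\bE\|_F^2/(mn\sigma^2)\le2.$$
The first condition fails with probability at most $1/p$, by Theorem \ref{th:noise}. The Chernoff bounds for the two tails of $\chi^2_{mn}$ are $(xe^{1-x})^{mn/2}$ at $x=1/2$ and $x=2$, and both are below $e^{-mn/11}$. The event therefore has the stated probability.

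For $\bB\ne\bs0$ we have $P_o(\bB)\ge\log(ep)\ge T$, because $J\log(ep/J)$ increases on $[1,p]$. So \eqref{defT} gives
$$\langle\bE,\bX\bB-\bX\bB^*\rangle^2\le2000\,\sigma^2L(\bB)P_o(\bB).$$
For $\bB=\bs0$ the same bound holds with $P^*$ in place of $P_o(\bB)$. This is trivial if $\bB^*=\bs0$, and otherwise it is the bound for $2\bB^*$. In all cases,
\begin{align}
2\langle\bE,\bX\hat\bB-\bX\bB^*\rangle\le\tfrac12L(\hat\bB)+4000\,\sigma^2(\hat P+P^*). \label{cross}
\end{align}

Each $g$ in \eqref{sf} satisfies $(1-\delta/2)^{-1}\le1+\delta\le g(\delta)\le(1-\delta)^{-2}$ on $[0,1)$. Since $\delta^*<A/A_0$, the matrix $\bB^*$ is feasible and $g(\delta^*)\le1+\kappa\delta^*$, where $\kappa=2(1-A/A_0)^{-2}$. Comparing the criterion at $\hat\bB$ and $\bB^*$ yields
$$\|\bY-\bX\hat\bB\|_F^2\le\|\bE\|_F^2(1+\kappa\delta^*)(1-\hat\delta/2)\le\|\bE\|_F^2(1+\kappa\delta^*-\hat\delta/2).$$
Expand the left-hand side, and apply \eqref{cross} and the bounds on $\|\bE\|_F^2$:
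$$\tfrac12L(\hat\bB)\le(2\kappa A+4000)\sigma^2P^*+(4000-A/4)\sigma^2\hat P.$$
The last term is nonpositive and $8000\le\kappa A$. Thus $L(\hat\bB)\le5\kappa A\sigma^2P^*$. \qed

\section{Proofs of Theorem \ref{th:cv} and Corollary \ref{cor}}

The two errors can be written as $\|\bH_{\rm trn}\bY\|_F^2$ and $\|\bH_{\rm cv}\bY\|_F^2$, where each $n\times n$ matrix $\bH$ depends only on $\bX$ and satisfies $\bH\bW=\bs0$. The columns of $\bB^*-\Proj^\circ\bB^*$ lie in $cs(\bO)$, so $\bH\bX\bB^*=\bH\bR$. Conditioning on $\bX$ gives
\begin{align}
\EE\|\bH\bY\|_F^2=\EE\|\bH\bR\|_F^2+m\sigma^2\,\EE\|\bH\|_F^2. \label{split}
\end{align}
Both terms are finite for $\bH_{\rm trn}$. For $\bH_{\rm cv}$, the equalities below hold in $[0,\infty]$.

We first compare the noise terms. We have $\|\bH_{\rm trn}\|_F^2=n-\bar r$. Since $\bW^k$ is independent of $\bW^{-k}$ and $\EE[(\bW^k)^T\bW^k]=d\bG$,
$$\EE\|\bH_{\rm cv}\|_F^2=n+\sum_{k=1}^K\EE\|\bW^k(\bW^{-k})^+\|_F^2=n+n\,\EE\Tr\{(\bZ_{n-d}^T\bZ_{n-d})^{-1}\}.$$
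The noise terms in \eqref{split} therefore differ by $D$.

For the signal terms, write
$$\bR^k-\bW^k\bC_k=(\bR^k-\bW^k\bC_0)-\bW^k(\bC_k-\bC_0).$$
The matrix $\bC_k-\bC_0$ is centered and independent of $(\bW^k,\bR^k)$, so the inner product of the two terms on the right has mean zero. Summing over the folds,
$$\EE\|\bH_{\rm cv}\bR\|_F^2=\EE\|\bR-\bW\bC_0\|_F^2+n\,\EE\|\bG^{1/2}(\bC_1-\bC_0)\|_F^2.$$
The residual $\bH_{\rm trn}\bR=\bR-\bW\bar\bC$ is orthogonal to $cs(\bW)$, so
$$\|\bR-\bW\bC_0\|_F^2=\|\bH_{\rm trn}\bR\|_F^2+\|\bW(\bar\bC-\bC_0)\|_F^2.$$
The signal terms in \eqref{split} thus differ by $U$, and the theorem follows.

For a Gaussian design, $\bZ_{n-d}^T\bZ_{n-d}$ is an $\bar r\times\bar r$ Wishart matrix with identity scale and $n-d$ degrees of freedom. When $n-d>\bar r+1$, its inverse has mean $\bI/(n-d-\bar r-1)$ \citep[Section 7.7]{Anderson}. Hence $D=m\bar r\sigma^2\{1+n/(n-d-\bar r-1)\}$, and substituting $d=n/K$ gives the corollary. \qed

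\end{document}
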